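\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,geometry,natbib,hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\textbf{Subsample $t$-Intervals Under Two-way Clustering\\ with a Fixed Number of Groups and Blocks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that one-way critical values can be used under two-way clustering, with no adjustment of the level, when the number of clusters is fixed in both dimensions. Individuals are split into $G$ groups and periods into $K$ blocks, and the parameter is estimated on each of the $GK$ subsamples. The interval adds the margin of error of the rows, that of the columns, and a term computed from the largest singular value of the demeaned table. In models with any number of interacting Gaussian factors, where the estimates themselves are not Gaussian, its coverage is at least nominal for all $G,K\geq2$. Student's quantiles are valid and cannot be lowered. The same theorem carries over one-way critical values designed for heterogeneity, strong serial correlation or separable spatial correlation. Its proof rests on Ehrhard's inequality. For panels with mixing time effects, the interval is asymptotically valid uniformly over all degrees of degeneracy, and its length adapts to the unknown convergence rate. No bandwidth, consistent variance estimator or pretest is needed.
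\end{abstract}

\section{Introduction}
Most methods for two-way clustered data need many clusters in both dimensions. \cite{cgm} introduces the standard variance estimator. \cite{chs} extends it to serially correlated time effects, and \cite{cv} derives fixed-$b$ critical values for the extension. \cite{menzel} shows that an interaction between individual and time effects can make the limit non-Gaussian, and that the limit cannot be estimated uniformly. Three recent papers respond to this difficulty. \cite{ddg} gives analytic tests that are uniformly valid over a restricted class. \cite{hl} obtains a conservative bootstrap that is uniformly valid under serial and spatial dependence; it estimates the interaction variance consistently and uses a rank, two bandwidths and regime cutoffs. For independent effects, \cite{hlsw} attains uniformly exact asymptotic coverage by random matching, at a diverging cost in length. None of these three guarantees applies with five or ten clusters in a dimension. That case is common, and it is also the relevant approximation when time effects are so persistent that the sample holds only a few nearly independent blocks. The permutation tests of \cite{gtw} are valid in finite samples, but they rely on an exchangeability of the errors that serial correlation destroys.

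With one-way clustering there is a well-known remedy. \cite{im} estimates the parameter on a few subsamples and applies Student's test to the estimates, and a theorem of \cite{bs} shows that unequal variances do no harm. \cite{kv}, \cite{bch}, \cite{sp} and \cite{mw} likewise keep the effective number of clusters fixed. For two-way clustering, \cite{miao} forms subsamples by crossing groups of individuals with blocks of periods, and studies their empirical distribution as their number grows. That method needs the convergence rate as an input, has no rule for the subsample size, and undercovers when serial correlation is strong. A $t$-test on a fixed table of such subsamples would address all three problems. The obstacle is that the entries of the table are dependent and non-Gaussian even in the limit. The diagonal entries are asymptotically independent, but they can be skewed.

This paper provides such a test. Let $\bar Y$ be the average of the $G\times K$ table, and let $\se_1$ and $\se_2$ be the usual standard errors from its row means and its column means. Let $\se_{12}$ be the largest singular value of the doubly demeaned table divided by $\sqrt{G(G-1)K(K-1)}$. Writing $t_q$ for the $1-\alpha/2$ Student quantile with $q$ degrees of freedom, we show that
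\begin{equation}\label{main}
\bar Y\pm\big(t_{G-1}\,\se_1+t_{K-1}\,\se_2+t_{G-1}t_{K-1}\,\se_{12}\big)
\end{equation}
has coverage at least $1-\alpha$. This is a case of our main theorem, which says that a level-$\alpha$ procedure for the rows and a level-$\alpha$ procedure for the columns combine into a two-way procedure of level $\alpha$, rather than $2\alpha$. For homogeneous tables we also give a version that approaches the usual normal interval in the non-degenerate case as $G$ and $K$ grow. We then prove uniform asymptotic validity in panels with slightly more than two moments and no restriction on the spectrum of the interaction. To our knowledge, these are the first such intervals with a fixed number of clusters in both dimensions.

Some ingredients are borrowed. Writing a $t$-interval as a range of weighted means is the Euclidean likelihood of \cite{owen}. Products of row and column weights appear in the bootstrap of \cite{oe}, and \cite{cmo} develops a different multiway empirical likelihood. Without interactions our problem is the Behrens--Fisher problem, for which \cite{banerjee} gives a valid interval based on Student quantiles. The planar inequality in Lemma \ref{planar} is of the type proved by \citet[Proposition 4.1]{bn}, and we claim no novelty for it. It is not used in the main theorem.

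Section \ref{sec2} contains the finite-sample theory and Section \ref{sec3} the asymptotic theory. Section \ref{sec4} examines coverage in special cases. Appendices \ref{A}--\ref{C} prove the theorems, Appendix \ref{D} proves the lemmas, and Appendix \ref{E} collects the remaining details.

\section{Subsample Tables in Panel Data}\label{sec2}
\subsection{Combining One-way Intervals}
Consider a panel $\{X_{nt}:n\leq N,\ t\leq T\}$ and a real parameter $\theta$. Without looking at the data, partition the individuals into groups $I_1,\dots,I_G$ of size $b$ and the periods into $K$ consecutive blocks of length $l$. We take $N=Gb$ and $T=Kl$, discarding a few observations if necessary. Let $Y_{ik}$ be the estimate of $\theta$ from group $i$ and block $k$.

A \emph{weight set} is a nonempty compact convex set $\cU\subset\{u\in\mathbb{R}^G:u'\one=1\}$. It assigns to $z\in\mathbb{R}^G$ the one-way interval $\{u'z:u\in\cU\}$. Every interval $\bar z\pm c\sqrt{z'Mz}$, with $M$ positive semidefinite and $M\one=0$, arises in this way: take $\cU=\{G^{-1}\one+cM^{1/2}h:|h|\leq1\}$. This covers Student's interval and those of \cite{kv} and \cite{mw}. Given weight sets $\cU$ for the rows and $\cV$ for the columns, define the two-way interval
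\[
I(\cU,\cV)=\{u'Yv:u\in\cU,\ v\in\cV\}.
\]
Student's interval with critical value $c$ corresponds to the weights with
\[
\rho_G(u):=\sqrt{G(G-1)}\,|u-G^{-1}\one|\leq c.
\]
We write $I(c_1,c_2)$ for the two-way interval with $\rho_G(u)\leq c_1$ and $\rho_K(v)\leq c_2$. Expanding $u'Yv$ around equal weights gives
\[
I(c_1,c_2)\subset\bar Y\pm(c_1\se_1+c_2\se_2+c_1c_2\se_{12}).
\]
Hence every lower bound on the coverage of $I(t_{G-1},t_{K-1})$ applies to (\ref{main}).

\begin{assumption}\label{a1}
$Y_{ik}=\theta+A_i+W_{ik}$, and there is a random element $\xi$ such that: (i) $A\in\mathbb{R}^G$ is centered Gaussian and independent of $\xi$; (ii) given $(A,\xi)$, for all $u\in\cU$ the vector $W'u\in\mathbb{R}^K$ is centered Gaussian with covariance $\Omega(u,u'A,\xi)$, where $\Omega$ is a measurable function.
\end{assumption}

\begin{assumption}\label{a2}
(i) $\PP(u'A=0\text{ for some }u\in\cU)\geq1-\alpha$. (ii) For every value $\Omega$ of the function above, $Z\sim N(0,\Omega)$ satisfies $\PP(v'Z=0\text{ for some }v\in\cV)\geq1-\alpha$.
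\end{assumption}

Assumption \ref{a2} asks that each one-way interval be valid in its own dimension. Assumption \ref{a1} lets the covariance of the column noise depend in an arbitrary way on the weighted row effect $u'A$. This dependence is what makes the table skewed and non-Gaussian. All covariance matrices may be singular.

\begin{theorem}\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, for every $\alpha\in(0,1)$,
\[
\PP\big(\theta\in I(\cU,\cV)\big)\geq1-\alpha.
\]
\end{theorem}

Appendix \ref{A} contains the proof. The weaker bound $(1-\alpha)^2$ is easy: first find $u$ with $u'A=0$, and then, given $(A,\xi)$, find $v$ with $u'Wv=0$. That argument uses neither normality nor the form of $\Omega$. To recover the lost $\alpha$, we compare two events. On the first, all row weights give a bias of the same sign, which raises one tail error. On the second, some row weight gives a bias of that sign, which lowers the other tail error. Ehrhard's inequality shows that the second event is frequent enough to pay for the first.

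\begin{example}[Interactive Effects]\label{ex1}
Suppose
\begin{equation}\label{factor}
Y_{ik}=\theta+A_i+B_k+x_i'y_k+E_{ik},
\end{equation}
where $\{(A_i,x_i)\}$, $\{(B_k,y_k)\}$ and $\{E_{ik}\}$ are independent centered Gaussian families and the number of factors is arbitrary. Let the row covariance be separable, $\Cov((A_i,x_i),(A_j,x_j))=\Sigma_{ij}S$. Regression gives $x_i=A_i\pi+\xi_i$, with $\pi$ constant and $\xi$ independent of $A$. Therefore
\[
(W'u)_k=B_k+\Big((u'A)\pi+\sum_iu_i\xi_i\Big)'y_k+\sum_iu_iE_{ik},
\]
and Assumption \ref{a1} holds whatever the dependence across columns. It also holds, with $\pi=0$, whenever the loadings $x$ are independent of $A$.
\end{example}

Call model (\ref{factor}) \emph{homogeneous} if each of its three families is i.i.d. Let $\mathsf{T}_q$ be a Student variable with $q$ degrees of freedom. Say that a covariance matrix has \emph{spread} at most $\kappa\geq1$ if $\lambda_{\max}\leq\kappa^2\lambda_{\min}$.

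\begin{corollary}\label{co1}
Let $G,K\geq2$ in Example \ref{ex1}.
\begin{enumerate}[label=(\alph*)]
\item For all $c_1,c_2>0$, the minimum coverage of $I(c_1,c_2)$ over homogeneous models equals
\[
\min\{\PP(|\mathsf{T}_{G-1}|\leq c_1),\ \PP(|\mathsf{T}_{K-1}|\leq c_2)\}.
\]
\item Let $\Sigma$ be diagonal, let the $(B_k,y_k)$ be independent with arbitrary covariance matrices, and let the $E_{ik}$ be independent with arbitrary variances. If $\alpha\leq0.083$, then $I(t_{G-1},t_{K-1})$ has coverage at least $1-\alpha$.
\item Let the $E_{ik}$ be i.i.d., let $\Sigma$ have spread at most $\kappa_1$, and let the covariance of $(B_k+h'y_k)_{k\leq K}$ have spread at most $\kappa_2$ for every $h$. Then $I(\kappa_1t_{G-1},\kappa_2t_{K-1})$ has coverage at least $1-\alpha$ for every $\alpha$.
\end{enumerate}
\end{corollary}

Part (b) is a two-way version of the result used by \cite{im}. Part (c) allows spatial correlation between groups and serial correlation that persists across blocks. Its critical values are simple but crude. Theorem \ref{thm1} permits the smallest one-way critical values that are valid for the covariance matrices under consideration.

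\subsection{Adding the Standard Errors in Squares}
Interval (\ref{main}) adds the two standard errors, whereas the usual large-sample interval adds their squares. In homogeneous models we can do the latter. Define
\[
I^\circ(c)=\{u'Yv:\ u'\one=v'\one=1,\ \rho_G(u)^2+\rho_K(v)^2\leq c^2\}
\subset\bar Y\pm\Big(c\sqrt{\se_1^2+\se_2^2}+\tfrac{c^2}{2}\se_{12}\Big).
\]
Let $Z\sim N(0,1)$, $s_1^2\sim\chi^2_{G-1}/(G-1)$ and $s_2^2\sim\chi^2_{K-1}/(K-1)$ be independent.

\begin{theorem}\label{thm2}
In every homogeneous model (\ref{factor}), for all $G,K\geq2$ and $c>0$,
\[
\PP(\theta\in I^\circ(c))\geq\PP\big(|Z|\leq c\min\{s_1,s_2\}\big).
\]
\end{theorem}

Appendix \ref{B} contains the proof. Let $c^\circ$ be the value of $c$ at which the right side equals $1-\alpha$. It depends only on $(G,K,\alpha)$ and tends to the normal quantile $z_{1-\alpha/2}$ as $G,K\to\infty$.

\section{Uniform Validity}\label{sec3}
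\subsection{Subsample Means}
We now drop normality. Let $Y_{ik}$ be the mean of $X_{nt}$ over group $i$ and block $k$, and let $\sigma_{NT}^2=\Var(\bar Y)$. All functions and distributions below may change with $(N,T)$.

\begin{assumption}\label{a3}
(i) $X_{nt}=f_t(\alpha_n,\gamma_t,\varepsilon_{nt})$ for Borel functions $f_t$ of Euclidean arguments. (ii) The three latent families are independent, the $\alpha_n$ are i.i.d., and the $\varepsilon_{nt}$ are i.i.d. (iii) $\EE[X_{nt}|\alpha_n]=\theta+a_n$ does not depend on $t$, and $\EE a_n=0$.
\end{assumption}

Put $d_t=\EE[X_{nt}|\gamma_t]-\theta$ and $e_{nt}=X_{nt}-\theta-a_n-d_t$. Let $\alpha_\gamma(m)$ be the strong mixing coefficients of $\{\gamma_t\}$.

\begin{assumption}\label{a4}
For fixed constants $r>2$, $\lambda>r/(r-2)$ and $C_0$: (i) $\alpha_\gamma(m)\leq C_0m^{-\lambda}$; (ii) $0<\sigma_{NT}<\infty$ and, for all $t$,
\[
\frac{\|a_n\|_r}{\sqrt N}+\frac{\|d_t\|_r}{\sqrt T}+\frac{\|e_{nt}\|_r}{\sqrt{NT}}\leq C_0\,\sigma_{NT}.
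\]
\end{assumption}

Let $\mathcal{P}_{NT}$ be the set of laws satisfying both assumptions. Let $\mathcal{P}^s_{NT}$ be the subset in which $f_t=f$ and $\{\gamma_t\}$ is strictly stationary. This is the model of \cite{chs} and \cite{miao}, and there Assumption \ref{a3}(iii) is automatic. Any component may vanish or shrink at any speed, and $N/T$ is unrestricted.

\begin{theorem}\label{thm3}
Fix $G,K\geq2$ and $\alpha\in(0,1)$, and let $N,T\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For $I=I(t_{G-1},t_{K-1})$ and for $I=I^\circ(c^\circ)$,
\[
\liminf\ \inf_{P\in\mathcal{P}^s_{NT}}P(\theta\in I)\geq1-\alpha.
\]
\item If $\alpha<0.083$, the same bound holds over $\mathcal{P}_{NT}$ for $I=I(t_{G-1},t_{K-1})$.
\item Both intervals, and (\ref{main}), have expected length $O(\sigma_{NT})$ uniformly over $\mathcal{P}_{NT}$.
\item Parts (a) and (b) hold for any subsample estimators that differ from the subsample means by $o_p(\sigma_{NT})$ uniformly.
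\end{enumerate}
\end{theorem}

Appendix \ref{C} contains the proof. The rate $\sigma_{NT}$ is never used to compute the intervals. The theorem includes the nearly degenerate sequences along which \cite{menzel} shows that the limit cannot be estimated. \cite{hl} covers such sequences with more than eight moments and a summable envelope on the coefficients of the interaction, neither of which is needed here. Their method, on the other hand, allows spatial mixing and is asymptotically exact in Gaussian regimes.

\subsection{Choice of Subsample Size}
By Theorem \ref{thm3}, every choice $b=N/G$, $l=T/K$ made in advance is asymptotically valid. Larger subsamples ask less of the central limit theorem, and the cost in length can be computed. Consider the stationary non-degenerate case, in which $\|e_{nt}\|_r=o(\sqrt{NT}\sigma_{NT})$ and $\Var(a_n)/(N\sigma_{NT}^2)\to w$. The limiting table in Appendix \ref{C} is then additive. The half-lengths of the two intervals, divided by $\sigma_{NT}$, therefore converge in law to
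\[
t_{G-1}\sqrt w\,s_1+t_{K-1}\sqrt{1-w}\,s_2
\qquad\text{and}\qquad
c^\circ\sqrt{ws_1^2+(1-w)s_2^2}.
\]
When one dimension dominates, the first is exactly the one-way Student half-length for that dimension. As $G,K\to\infty$, the first tends to at most $\sqrt2\,z_{1-\alpha/2}$, and the second tends to $z_{1-\alpha/2}$ for every $w$.

\subsection{Linear Regression}
Let $D_{nt}=X_{nt}'\beta+U_{nt}$, where $(X_{nt},U_{nt})=f(\alpha_n,\gamma_t,\varepsilon_{nt})$ with latent variables as in $\mathcal{P}^s_{NT}$, and $\EE[X_{nt}U_{nt}]=0$. For a fixed vector $h$, let $\theta=h'\beta$ and $Y_{ik}=h'\hat\beta_{ik}$, where $\hat\beta_{ik}$ is the OLS estimator on subsample $(i,k)$. Write $\phi=\EE[X_{nt}X_{nt}']$, and let $\bar S_{ik}$ be the subsample mean of $X_{nt}U_{nt}$.

\begin{corollary}\label{co2}
Consider a class of laws over which, uniformly: (i) $\|\phi^{-1}\|$ and $\EE|X_{nt}|^{2r}$ are bounded; (ii) the array $h'\phi^{-1}X_{nt}U_{nt}$ belongs to $\mathcal{P}^s_{NT}$, with $\sigma_{NT}$ the standard deviation of its mean; (iii) $\EE|\bar S_{11}|^2=o(\min\{N,T\}\sigma_{NT}^2)$. Then the conclusion of Theorem \ref{thm3}(a) holds over this class.
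\end{corollary}

Condition (iii) holds when all scores converge at the same rate, whether or not they are degenerate. It excludes the case noted by \cite{ddg}, where a slowly converging coefficient enters the limit of a faster one through a quadratic term.

\section{Coverage in Special Cases}\label{sec4}
\subsection{Gaussian Tables}
If only $A$ is present in a homogeneous model, then (\ref{main}) is Student's interval for the row means and has coverage exactly $1-\alpha$. The same holds for the columns if only $B$ is present. Thus neither quantile can be reduced. If only $E$ is present, both standard errors measure the same noise. For large $G$ and $K$, our two intervals are then about $2$ and $\sqrt2$ times as long as the interval that uses the true variance.

\subsection{Non-Gaussian Tables}
The last term of (\ref{main}) cannot be dropped, although the standard errors are already added rather than combined in squares.

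\begin{proposition}\label{pr1}
For all $G,K\geq2$ there is a homogeneous model (\ref{factor}) in which
\[
\PP\big(|\bar Y-\theta|>c(\se_1+\se_2)\big)\geq\frac{1}{500c^2}\qquad\text{for all }c\geq1.
\]
\end{proposition}

With at least three degrees of freedom, Student's tail is $O(c^{-3})$. Hence, when $G,K\geq4$, Student quantiles are invalid at small levels for every standard error bounded by $\se_1+\se_2$. This includes the usual two-way standard error of the table and its maximum with the one-way standard errors.

\section{Conclusion and Discussion}
Two one-way intervals of level $\alpha$ combine into a two-way interval of level $\alpha$, even when the effects interact and there are only two clusters in each dimension. Applied to a table of subsample estimates, this gives a closed-form interval with Student critical values. It is uniformly valid in large panels and requires neither the convergence rate nor a data-driven subsample size.

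The intervals can be conservative, and we have not studied their length by simulation. Three theoretical questions remain open. First, Example \ref{ex1} restricts the covariance structure in one of the two dimensions; with no restriction in either, we can prove only the bound $(1-\alpha)^2$. Second, we do not know whether $c^\circ$ can be replaced by $t_{\min\{G,K\}-1}$. Third, with $m\geq3$ clustering dimensions the easy argument gives $(1-\alpha)^m$, and our proof of the bound $1-\alpha$ does not extend directly.

\newpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Proof of Theorem \ref{thm1}}\label{A}
\begin{proof}
Take $\theta=0$ and $p=\alpha/2$. Define the open convex cones
\[
\cC_{\cU}=\{z:u'z>0\ \forall u\in\cU\},\qquad \cC_{\cV}=\{z:v'z>0\ \forall v\in\cV\}.
\]
Weight sets are connected, so a one-way interval misses zero exactly when $z$ or $-z$ lies in the corresponding cone. By symmetry, Assumption \ref{a2} says that $\PP(A\in\cC_{\cU})\leq p$ and $\PP(Z\in\cC_{\cV})\leq p$. We condition on $\xi$ throughout, which leaves the law of $A$ unchanged.

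For $u\in\cU$ and $s\in\mathbb{R}$, let $Z\sim N(0,\Omega(u,s,\xi))$ and define
\[
P_\pm(u,s)=\PP(Z\pm s\one\in\cC_{\cV}),\qquad
g_\pm(u,s)=\frac{\max\{P_\pm(u,s)-p,\,0\}}{1-p}\in[0,1].
\]
Since $\one\in\cC_{\cV}$, we have $P_+\leq p$ for $s\leq0$ and $P_-\leq p$ for $s\geq0$. Thus $g_+=0$ for $s\leq0$ and $g_-=0$ for $s\geq0$. We claim that
\begin{equation}\label{pointwise}
P_+\leq p+(1-p)g_+-pg_-,\qquad P_-\leq p+(1-p)g_--pg_+.
\end{equation}
Suppose $s\geq0$; the other case is symmetric. Then $g_-=0$, and the first inequality follows from the definition of $g_+$. The second is clear if $g_+=0$. If $g_+>0$, apply Lemma \ref{cone} to the law of $Z$, with $\cA=s\one+\cC_{\cV}$ and $\cL=s\one-\cC_{\cV}$. These sets have probabilities $P_-$ and $P_+$ respectively, so
\[
(1-p)P_-\leq p(1-P_+)=p(1-p)(1-g_+).
\]
This proves (\ref{pointwise}).

The interval $I(\cU,\cV)$ misses zero only if it lies entirely above zero or entirely below it. Call these events $M_+$ and $M_-$. On $M_\pm$ we have $\pm(W'u+(u'A)\one)\in\cC_{\cV}$ for every $u\in\cU$. By Assumption \ref{a1} and the symmetry of $Z$,
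\[
\PP(M_\pm\mid A)\leq\inf_uP_\pm(u,u'A)\leq p+(1-p)\inf_ug_\pm(u,u'A)-p\sup_ug_\mp(u,u'A).
\]
If the supremum is zero, the last step is immediate from (\ref{pointwise}). If it is positive, apply (\ref{pointwise}) along points $u$ that approach the supremum; at those points $g_\pm=0$.

Taking expectations and adding,
\[
\PP(M_+\cup M_-)\leq2p+\sum_{\pm}\Big[(1-p)\,\EE\inf_ug_\pm(u,u'A)-p\,\EE\sup_ug_\pm(u,u'A)\Big].
\]
By Lemma \ref{minmax}, the bracket for $g_+$ is at most zero. So is the bracket for $g_-$, by the same lemma applied to $-A$ and $(u,s)\mapsto g_-(u,-s)$. The probability of missing zero is therefore at most $2p=\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{B}
\begin{proof}
Take $\theta=0$, $q_1=G-1$ and $q_2=K-1$. Write the row and column effects as linear images of standard normal vectors. Rotate the rows, and also the columns, by an orthogonal matrix whose first row is constant. The weights are then indexed by $\mu\in\mathbb{R}^{q_1}$ and $\nu\in\mathbb{R}^{q_2}$, with $\rho_G(u)^2=q_1|\mu|^2$ and $\rho_K(v)^2=q_2|\nu|^2$, and
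\[
u'Yv=F(x_0+\mathsf{X}'\mu,\ y_0+\mathsf{Y}'\nu)+\sigma\,(1,\mu')\,\mathsf{E}\,(1,\nu')',
\qquad F(x,y)=a'x+d'y+x'\Lambda y.
\]
Here $a,d,\Lambda,\sigma$ are constants, and all entries of $x_0,y_0,\mathsf{X},\mathsf{Y},\mathsf{E}$ are independent standard normal.

\emph{Step 1: replacing the columns.} Condition on $x_0$, $y_0$, $\mathsf{X}$ and the first column of $\mathsf{E}$. Then $u'Yv=m(\mu)+\nu'g(\mu)$, where $m$ is nonrandom. The coordinates of $g(\mu)$ are i.i.d.\ centered normal with standard deviation at least
\[
\omega(\mu)=|d+\Lambda'(x_0+\mathsf{X}'\mu)|.
\]
Put $\tau(\mu)=(c^2-q_1|\mu|^2)^{1/2}$. Zero is covered exactly when $|m(\mu)|\leq\tau(\mu)|g(\mu)|/\sqrt{q_2}$ for some $\mu$ with $q_1|\mu|^2\leq c^2$. By Lemma \ref{replace}, this is at least as likely as the event that $|m(\mu)|\leq\tau(\mu)\omega(\mu)s_2$ for some such $\mu$, with $s_2$ independent of everything else.

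Append the first column of $\mathsf{E}$ to $(x_0,\mathsf{X})$ as an extra coordinate, with coefficient $\sigma$ in $a$ and a zero row in $\Lambda$. The last event becomes
\[
F(x_0+\mathsf{X}'\mu,\ y_0+\delta)=0\quad\text{for some }\mu,\delta\text{ with }q_1|\mu|^2+|\delta|^2/s_2^2\leq c^2.
\]

\emph{Step 2: replacing the rows.} Condition on $(x_0,y_0,s_2)$. Apply Lemma \ref{replace} on $\{|\delta|\leq cs_2\}$, with
\begin{align*}
m(\delta)&=F(x_0,y_0+\delta), & g(\delta)&=\mathsf{X}(a+\Lambda(y_0+\delta)),\\
\omega(\delta)&=|a+\Lambda(y_0+\delta)|, & \tau(\delta)&=(c^2-|\delta|^2/s_2^2)^{1/2}.
\end{align*}
The coverage is thus at least the probability that $F(x_0+\delta_1,y_0+\delta_2)=0$ for some $\delta_1,\delta_2$ with $|\delta_1|^2/s_1^2+|\delta_2|^2/s_2^2\leq c^2$. This event contains
\[
\big\{\operatorname{dist}((x_0,y_0),\{F=0\})\leq c\min\{s_1,s_2\}\big\}.
\]
It remains to show that this distance is stochastically no larger than $|Z|$.

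\emph{Step 3: reduction to the plane.} Choose a unit vector $e_2$ with $d=|d|e_2$, write $y_0=ye_2+y^\perp$, and condition on $y^\perp$. Let $\tilde a=a+\Lambda y^\perp$. Choose a unit vector $e_1$ with $\tilde a=|\tilde a|e_1$, write $x_0=xe_1+x^\perp$, and condition on $x^\perp$. The pair $(x,y)$ remains standard normal, and
\[
F(x_0,y_0)=|\tilde a|\,x+\big(|d|+(x^\perp)'\Lambda e_2\big)y+(e_1'\Lambda e_2)\,xy.
\]
There is no constant term. The distance to $\{F=0\}$ is at most the distance to the zero set within this plane, so Lemma \ref{planar} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{C}
\begin{proof}
It is enough to show that every sequence of laws has a subsequence along which the coverage bounds hold. Normalize $\theta=0$ and $\sigma_{NT}=1$. Constants $C$ depend only on $r,\lambda,C_0,G,K$, and $\sum_{t\in k}$ denotes a sum over block $k$. We have $Y_{ik}=A_i+W_{ik}$, where
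\[
A_i=\frac1b\sum_{n\in I_i}a_n,\qquad
W_{ik}=\frac1l\sum_{t\in k}Z_{it},\qquad
Z_{it}=d_t+\frac1b\sum_{n\in I_i}e_{nt}.
\]
Given $\gamma_t$, the $e_{nt}$ are centered and independent across $n$. The Marcinkiewicz--Zygmund inequality and Assumption \ref{a4} give $\|Z_{it}\|_r\leq C\sqrt l$. Also $\|a_n\|_r\leq C\sqrt b$.

Given $\boldsymbol\alpha=(\alpha_n)_{n\leq N}$, the vector process $(Z_{it})_{i\leq G}$ is centered, and its mixing coefficients are at most $\alpha_\gamma(m)$ \citep[Theorem 5.1]{bradley}. Inequality (\ref{davydov}) below, applied conditionally, yields $\EE Y_{ik}^2\leq C$. Each length is at most a fixed multiple of $\max_{i,k}|Y_{ik}|$, which proves (c).

\emph{Step 1: the time dimension.} Let $\Gamma_k$ be the conditional covariance matrix of $(W_{ik})_{i\leq G}$ given $\boldsymbol\alpha$. Fix $\tau_1,\dots,\tau_K\in\mathbb{R}^G$. Apply Lemma \ref{clt} conditionally, with $\zeta_t=l^{-1/2}\sum_i\tau_{ki}Z_{it}$ for $t$ in block $k$. By Markov's inequality, its moment condition holds with probability $1-O(1/M)$. Hence, writing $Y_{\cdot k}$ for column $k$,
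\begin{equation}\label{cf}
\EE\exp\Big(\mathrm{i}\sum_k\tau_k'Y_{\cdot k}\Big)
=\EE\exp\Big(\mathrm{i}\sum_k\tau_k'A-\frac12\sum_k\tau_k'\Gamma_k\tau_k\Big)+o(1).
\end{equation}

\emph{Step 2: the individual dimension.} Let $H_k$ be the Hilbert space of square-integrable functions of the time effects in block $k$. With $w_t(\alpha_n,\gamma_t)=\EE[e_{nt}|\alpha_n,\gamma_t]$, define
\[
\beta_k=\frac1l\sum_{t\in k}d_t,\qquad
h_k(\alpha_n)=\frac{1}{l\sqrt b}\sum_{t\in k}w_t(\alpha_n,\gamma_t),\qquad
v_k(\alpha_n)=\frac{1}{l^2b}\sum_{t\in k}\EE[(e_{nt}-w_t)^2|\alpha_n].
\]
We regard $\beta_k$ as a fixed element of $H_k$ and $h_k(\alpha_n)$ as a centered random element of $H_k$. By (\ref{davydov}) and Assumption \ref{a4}, $\|\beta_k\|$, $\EE\|h_k\|^r$ and $\EE v_k^{r/2}$ are bounded. Put $x_{ik}=b^{-1/2}\sum_{n\in I_i}h_k(\alpha_n)$. The residuals $e_{nt}-w_t$ are centered and independent given all individual and time effects, so
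\[
(\Gamma_k)_{ii'}=\langle\beta_k+x_{ik},\ \beta_k+x_{i'k}\rangle+1\{i=i'\}\,\frac1b\sum_{n\in I_i}v_k(\alpha_n).
\]
The last average is $\EE v_k+o_p(1)$, since $r/2>1$.

Choose orthonormal coordinates $j=0,1,\dots$ in $H_k$ as follows. Direction $0$ contains $\beta_k$. The others are eigenvectors of the covariance operator of $h_k$ projected off direction $0$, with eigenvalues $\lambda_{k1}\geq\lambda_{k2}\geq\cdots$. If there are only finitely many, pad with zero coordinates. Since $\sum_j\lambda_{kj}\leq C$, we have $\lambda_{kj}\leq C/j$.

Let the superscript $>J$ denote projection on the coordinates beyond $J$, and expand $\langle x_{ik}^{>J},x_{i'k}^{>J}\rangle$ as a double sum over individuals. The terms with distinct individuals have total second moment at most $2\sum_{j>J}\lambda_{kj}^2\leq C/J$. The other terms occur only if $i=i'$, and their sum is $\sum_{j>J}\lambda_{kj}+o_p(1)$.

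Pass to a subsequence along which $\|\beta_k\|$, $\EE v_k$, $\sum_j\lambda_{kj}$, and all variances and covariances of $a_n/\sqrt b$ and the coordinates of the $h_k$ converge. For fixed $J$, Lyapunov's theorem applies jointly to $A$ and the coordinates $j\leq J$ of all $x_{ik}$. Letting $J\to\infty$ and using the preceding paragraph with \citet[Theorem 3.2]{billingsley}, we obtain $(A,(\Gamma_k)_k)\to_d(A^*,(\Gamma_k^*)_k)$, where
\[
(\Gamma^*_k)_{ii'}=\langle\beta_k^*+x^*_{ik},\ \beta_k^*+x^*_{i'k}\rangle_{\ell^2}+1\{i=i'\}\,v_k^*.
\]
The rows $(A_i^*,x^*_{i1},\dots,x^*_{iK})$ are i.i.d.\ centered Gaussian, and by Fatou's lemma
\[
v_k^*=\lim\Big(\EE v_k+\sum_j\lambda_{kj}\Big)-\sum_j\lim\lambda_{kj}\ \geq0.
\]
By (\ref{cf}), $Y\to_dY^*$, where given $(A^*,x^*)$ the columns of $Y^*$ are independent $N(A^*,\Gamma_k^*)$. On $\mathcal{P}^s_{NT}$ the $\Gamma_k$ are all equal, and hence so are the $\Gamma_k^*$.

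\emph{Step 3: the limit is nonzero.} The construction gives $\Var(Y^*_{1k})=\lim\Var(Y_{1k})$. Since $\Var(\bar Y)=1$, this limit is at least one for some $k$. Either $\Var(A_1^*)>0$, and then $A_1^*\neq0$ almost surely, or $\EE(\Gamma_k^*)_{11}>0$. In the second case $(\Gamma_k^*)_{11}>0$ almost surely, because it is a constant plus a sum of squared normal variables. In both cases $\PP(Y^*=0)=0$.

\emph{Step 4: coverage in the limit.} Fix $\alpha'\in(\alpha,1)$, with $\alpha'\leq0.083$ in part (b). Regression gives $x^*_{ik}=A_i^*\pi_k+\xi_{ik}$, with $\pi_k\in\ell^2$ and $\xi$ independent of $A^*$. Thus $Y^*$ satisfies Assumption \ref{a1}, and $\Omega(u,s,\xi)$ is diagonal with entries
\[
\Big\|\beta_k^*+s\pi_k+\sum_iu_i\xi_{ik}\Big\|^2+v_k^*|u|^2.
\]
In the stationary case we may use the entry for $k=1$ in every position. Assumption \ref{a2} then holds with the Student quantiles of level $\alpha'$, by Student's theorem in (a) and by the inequality of \cite{bs} stated in Appendix \ref{E} in (b). Theorem \ref{thm1} gives coverage at least $1-\alpha'$ for $Y^*$.

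In the stationary case, keeping only the coordinates $j\leq J$ in $\Gamma_1^*$ gives a homogeneous model (\ref{factor}), and these models converge in law to $Y^*$ as $J\to\infty$. The set of tables with $0\in I^\circ(c)$ is closed, so Theorem \ref{thm2} also holds for $Y^*$.

\emph{Step 5: returning to the sample.} Let $O$ be the set of tables for which $u'Yv$ takes both strict signs on the weights allowed at level $\alpha$. This set is open. The weights allowed at level $\alpha'$ lie in the interior of those allowed at level $\alpha$, relative to the affine space $\{u'\one=v'\one=1\}$.

On that space $u'Yv$ is a harmonic polynomial, being affine in each argument. If it vanishes at an interior point without changing sign, the maximum principle makes it identically zero. Taking $u$ and $v$ to be coordinate vectors then gives $Y=0$. Steps 3 and 4 therefore imply $\PP(Y^*\in O)\geq1-\alpha'$, and the portmanteau theorem gives
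\[
\liminf\PP(0\in I)\geq\liminf\PP(Y\in O)\geq1-\alpha'.
\]
Letting $\alpha'\downarrow\alpha$ proves (a) and (b). Adding $o_p(1)$ to $Y$ does not change its limit, which proves (d).
\end{proof}

\section{Technical Lemmas and Proofs}\label{D}
We use the inequality of \cite{ehrhard}, extended to Borel sets by \cite{borell}. Let $Q$ be a centered Gaussian measure on a Euclidean space, and let $S_1,S_2,S$ be Borel sets of positive measure with $(S_1+S_2)/2\subset S$. Then
\begin{equation}\label{ehr}
2\Phi^{-1}(Q(S))\geq\Phi^{-1}(Q(S_1))+\Phi^{-1}(Q(S_2)).
\end{equation}
The singular case follows from the standard one by taking preimages under a linear map.

\subsection{Lemma \ref{cone}}
\begin{lemma}\label{cone}
Let $Q$ be centered Gaussian, $0<p\leq1/2$, and $\cC$ an open convex cone with $Q(\cC)\leq p$. If Borel sets $\cA\subset\cC$ and $\cL$ satisfy $\cA-\cL\subset\cC$, then
\[
(1-p)\,Q(\cA)\leq p\,(1-Q(\cL)).
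\]
\end{lemma}
\begin{proof}
The claim is clear if either set is null. Otherwise let $z=\Phi^{-1}(1-p)\geq0$. Applying (\ref{ehr}) to $\cA$, $-\cL$ and $\cC$ gives
\[
\Phi^{-1}(Q(\cA))+\Phi^{-1}(Q(\cL))\leq-2z.
\]
Equivalently, $1-Q(\cL)\geq\psi(Q(\cA))$, where $\psi(x)=\Phi(\Phi^{-1}(x)+2z)$. The derivative $\psi'(x)=\exp(-2z\Phi^{-1}(x)-2z^2)$ is nonincreasing, so $\psi$ is concave. Since $\psi(0)=0$, $\psi(p)=1-p$ and $Q(\cA)\leq p$, we get $\psi(Q(\cA))\geq Q(\cA)(1-p)/p$.
\end{proof}

\subsection{Lemma \ref{minmax}}
\begin{lemma}\label{minmax}
Let $\cU$ be a weight set and $A$ a centered Gaussian vector with $\PP(A\in\cC_{\cU})\leq p$, where $0<p\leq1/2$. If $g:\cU\times\mathbb{R}\to[0,1]$ is Borel and $g(u,s)=0$ for $s\leq0$, then
\[
(1-p)\,\EE\inf_{u}g(u,u'A)\leq p\,\EE\sup_{u}g(u,u'A).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the law of $A$ and $\cC=\cC_{\cU}$. Fix $t\in(0,1)$ and put
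\[
\cA=\{\eta:\inf_ug(u,u'\eta)>t\},\qquad \cB=\{\zeta:\sup_ug(u,u'\zeta)\leq t\}.
\]
These sets are disjoint and universally measurable, and $\cA\subset\cC$. It suffices to prove $(1-p)Q(\cA)\leq p(1-Q(\cB))$ and integrate over $t$. By inner regularity we may replace both sets by compact subsets.

If $\eta\in\cA$ and $\zeta\in\cB$, then $u'\eta\neq u'\zeta$ for every $u\in\cU$. As $\cU$ is connected, either $\eta-\zeta\in\cC$ or $\zeta-\eta\in\cC$. Split $\cB$ into $\cB_1=\cB\cap(\cA+\cC)$ and $\cL=\cB\setminus\cB_1$. The dichotomy gives $\cA-\cL\subset\cC$. Because $\cC+\cC\subset\cC$, we also have $\cB_1\subset\cC$ and $\cB_1-\cL\subset\cC$. Lemma \ref{cone}, applied to $\cA\cup\cB_1$ and $\cL$, yields
\[
(1-p)Q(\cA)\leq p(1-Q(\cL))-(1-p)Q(\cB_1)\leq p(1-Q(\cB)),
\]
where the last step uses $1-p\geq p$.
\end{proof}

\subsection{Lemma \ref{replace}}
\begin{lemma}\label{replace}
Let $m$, $\tau\geq0$ and $\omega\geq0$ be continuous functions on a compact set. Let $g$ be a continuous random function on that set such that $g(\mu)\sim N(0,v(\mu)I_q)$ with $v(\mu)\geq\omega(\mu)^2$. If $s^2\sim\chi_q^2/q$, then
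\[
\PP\big(\exists\mu:|m(\mu)|\leq\tau(\mu)|g(\mu)|/\sqrt q\big)\geq\PP\big(\exists\mu:|m(\mu)|\leq\tau(\mu)\omega(\mu)s\big).
\]
\end{lemma}
\begin{proof}
By compactness, the values $s\geq0$ for which the right event holds form either the empty set or a half-line $[s^*,\infty)$. In the second case, choose a nonrandom $\mu^*$ that works for $s^*$. The left event contains $\{|g(\mu^*)|/\sqrt q\geq\omega(\mu^*)s^*\}$, whose probability is at least $\PP(s\geq s^*)$.
\end{proof}

\subsection{Lemma \ref{planar}}
\begin{lemma}\label{planar}
Let $S=\{(x,y):a_1x+a_2y+a_3xy=0\}$. A standard normal point in the plane lies within distance $c$ of $S$ with probability at least $2\Phi(c)-1$.
\end{lemma}
\begin{proof}
If $a_1a_2a_3=0$, then $S$ contains a line through the origin and the claim follows. Otherwise $S$ is a rectangular hyperbola. Rotate so that the branch through the origin is tangent to the horizontal axis and lies above it. We can write $S=\{w:g'w+w'Hw/2=0\}$, where $g$ points upward, $H$ has eigenvalues $\pm1$, and $H_{11}\leq0$.

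Fix $R>c$ and put $\rho=\sqrt{R^2-c^2}=R\sin\eta$, with $0<\eta<\pi/2$. Call a point of the circle $|z|=R$ \emph{covered} if it is within $c$ of $S$. For a line through the origin, the uncovered angle would be $4\eta$. It suffices to show that for $S$ it is at most $4\eta$, and then to integrate over $R$.

The branch is convex and turns through a total angle $\pi/2$. It therefore has two points of norm $\rho$ with polar angles $\varphi_1$ and $\pi-\varphi_2$, where $\varphi_1,\varphi_2\geq0$ and $\varphi_1+\varphi_2\leq\pi/2$. By the cosine rule, each covers an arc of half-width $\pi/2-\eta$ around its own angle. If these arcs do not overlap, we are done. If they overlap, then $2\eta<\varphi_1+\varphi_2$. Hence $\eta<\pi/4$, and all angles in $[\eta,\pi-\eta]$ are covered.

In this case, let $z$ be an uncovered point that is not on a symmetry axis of $S$, and let $w$ be a nearest point of $S$. Then $z-w=s(g+Hw)$ for some $s$. In coordinates along the symmetry axes, centered at the center of $S$, the coordinates of $z$ are those of $w$ multiplied by $1+s$ and $1-s$. By reflection symmetry, $w$ lies in the same closed quadrant as $z$. Thus $|s|<1$. Returning to the original coordinates and using $2g'w=-w'Hw$,
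\[
z-sg=(I+sH)w,\qquad w'(I+sH)w=|z|^2-|z-w|^2<\rho^2.
\]
The eigenvalues of $I+sH$ lie in $(0,2)$, so $|z-sg|<\sqrt2\rho<R$.

Suppose $z_2\geq0$. If $s\leq0$, then $|z-sg|\geq R$, a contradiction. If $s>0$, Cauchy--Schwarz gives $z_1^2\leq(1+sH_{11})\,w'(I+sH)w<\rho^2$. The angle of $z$ is then within $\eta$ of $\pi/2$, so $z$ is covered, again a contradiction. Thus $z_2<0$ and
\[
|z_1|<\sqrt2R\sin\eta\leq R\sin2\eta.
\]
Such points fill an angle of at most $4\eta$.
\end{proof}

\subsection{Lemma \ref{clt}}
Let $\zeta_t$ be centered variables whose mixing coefficients obey Assumption \ref{a4}(i). Davydov's inequality bounds $|\Cov(\zeta_s,\zeta_t)|$ by $8\alpha(|s-t|)^{1-2/r}\|\zeta_s\|_r\|\zeta_t\|_r$, and $\sum_m\alpha(m)^{1-2/r}<\infty$. Hence, for every index set $\mathcal{T}$,
\begin{equation}\label{davydov}
\Var\Big(\sum_{t\in\mathcal{T}}\zeta_t\Big)\leq C\sum_{t\in\mathcal{T}}\|\zeta_t\|_r^2.
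\end{equation}

\begin{lemma}\label{clt}
Fix $M$ and put $S_k=l^{-1/2}\sum_{t\in k}\zeta_t$. As $l\to\infty$, uniformly over such sequences with $l^{-1}\sum_{t\leq Kl}\EE|\zeta_t|^r\leq M$,
\[
\EE\exp\Big(\mathrm{i}\sum_kS_k\Big)-\exp\Big(-\frac12\sum_k\Var(S_k)\Big)\to0.
\]
\end{lemma}
\begin{proof}
By (\ref{davydov}), the variances are bounded, and deleting the terms with $\|\zeta_t\|_r>L$ changes each $S_k$ by at most $(CML^{2-r})^{1/2}$ in $L^2$. We may therefore assume $\|\zeta_t\|_r\leq L$ for a fixed $L$.

Cut each block into $J=\lfloor l^{1/4}\rfloor$ runs of equal length, each followed by a gap of $\lfloor\sqrt l\rfloor$ periods, with fewer than $J$ periods left over. By (\ref{davydov}), deleting the gaps and the leftover periods changes $S_k$ by $o(1)$ in $L^2$. Making the runs independent changes the characteristic function by $O(Jl^{-\lambda/2})=o(1)$. It changes the variances by $O(\sum_{m\geq\sqrt l}m^{-\lambda(1-2/r)})=o(1)$.

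Choose $r'\in(2,\min\{r,3\})$ with $\lambda>r'r/(2(r-r'))$. Under this condition, \citet[Theorem 4.1]{sy} bounds the $L^{r'}$ norm of any sum of $j$ consecutive terms by $CL\sqrt j$, with $C$ depending only on $r,r',\lambda,C_0$. The absolute moments of order $r'$ of the normalized runs thus sum to $O(J^{1-r'/2})=o(1)$. The usual Taylor expansion of the characteristic functions of independent summands completes the proof.
\end{proof}

\section{Other Technical Details}\label{E}
\subsection{Proof of Corollary \ref{co1}}
Assumption \ref{a1} was checked in Example \ref{ex1}, so only Assumption \ref{a2} remains.

(a) The coordinates of $A$ are i.i.d.\ normal, and so are those of $W'u$ given $(A,\xi)$. Student's theorem and Theorem \ref{thm1} give the lower bound. The models with only $A$ or only $B$ present attain the two terms of the minimum.

(b) Both vectors have independent centered normal coordinates. For $q\geq2$ such coordinates with arbitrary variances, the two-sided $t$-test with quantile $t_{q-1}$ has size at most $\alpha$ whenever $\alpha\leq2\Phi(-\sqrt3)=0.0832\ldots$; see \cite{bs} and \citet[Theorem 1]{im}.

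(c) Adding a nonnegative multiple of the identity does not increase the spread. So it is enough to consider $Z\sim N(0,\Omega)$ in $\mathbb{R}^K$, with $\Omega\neq0$ of spread at most $\kappa$. The one-way interval with critical value $c$ misses zero when $Z'DZ>0$, where $D$ has the eigenvalue $1/K$ once and $-c^2/(K(K-1))$ with multiplicity $K-1$. By Ostrowski's theorem \citep[Theorem 4.5.9]{hj}, the ordered eigenvalues of $\Omega^{1/2}D\Omega^{1/2}$ are those of $D$ multiplied by numbers in $[\lambda_{\min}(\Omega),\lambda_{\max}(\Omega)]$. Therefore $\PP(Z'DZ>0)\leq\PP(|\mathsf{T}_{K-1}|>c/\kappa)$. The rows are treated in the same way. \qed

\subsection{Proof of Corollary \ref{co2}}
Let $\hat\phi_{ik}$ be the subsample mean of $X_{nt}X_{nt}'$. Conditioning on $\boldsymbol\alpha$ and using (\ref{davydov}) shows that its entries have variance $O(1/N+1/T)$. Hence $\hat\phi_{ik}$ is invertible with probability tending to one, and
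\[
Y_{ik}-\theta-h'\phi^{-1}\bar S_{ik}=h'(\hat\phi_{ik}^{-1}-\phi^{-1})\bar S_{ik}
=O_p(\min\{N,T\}^{-1/2})\,|\bar S_{ik}|=o_p(\sigma_{NT})
\]
uniformly. Theorem \ref{thm3}(d) applies. \qed

\subsection{Proof of Proposition \ref{pr1}}
Let $Y_{ik}=(1+\sqrt G\,x_i)(1+\sqrt K\,y_k)$ with independent standard normal $x_i$ and $y_k$, so that $\theta=1$. Put $R_1=1+\sqrt G\,\bar x$ and $R_2=1+\sqrt K\,\bar y$, and let $s_1,s_2$ be the sample standard deviations of the $x_i$ and the $y_k$. These four variables are independent, $R_j\sim N(1,1)$, and
\[
\bar Y=R_1R_2,\qquad \se_1=|R_2|s_1,\qquad \se_2=|R_1|s_2.
\]
If $|R_1|,|R_2|\leq1/(4c)$ and $s_1,s_2\leq1$, then $|\bar Y-1|\geq15/16$ while $c(\se_1+\se_2)\leq1/2$. The density of $R_j$ exceeds $0.18$ on $[-1/4,1/4]$, and $\PP(s_j\leq1)\geq1/2$. This event therefore has probability at least $(0.18/(4c))^2>1/(500c^2)$. \qed

\begin{thebibliography}{99}
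\bibitem[Bakirov and Sz\'ekely(2006)]{bs} Bakirov, N. K. and G. J. Sz\'ekely (2006). Student's $t$-test for Gaussian scale mixtures. \emph{Journal of Mathematical Sciences} 139, 6497--6505.
\bibitem[Banerjee(1961)]{banerjee} Banerjee, S. (1961). On confidence interval for two-means problem based on separate estimates of variances and tabulated values of $t$-table. \emph{Sankhy\=a A} 23, 359--378.
\bibitem[Bei and Navjeevan(2026)]{bn} Bei, X. and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\bibitem[Bester et al.(2011)]{bch} Bester, C. A., T. G. Conley and C. B. Hansen (2011). Inference with dependent data using cluster covariance estimators. \emph{Journal of Econometrics} 165, 137--151.
\bibitem[Billingsley(1999)]{billingsley} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\bibitem[Borell(2003)]{borell} Borell, C. (2003). The Ehrhard inequality. \emph{Comptes Rendus Math\'ematique} 337, 663--666.
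\bibitem[Bradley(2005)]{bradley} Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys} 2, 107--144.
\bibitem[Cameron et al.(2011)]{cgm} Cameron, A. C., J. B. Gelbach and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.
\bibitem[Chen and Vogelsang(2024)]{cv} Chen, K. and T. J. Vogelsang (2024). Fixed-$b$ asymptotics for panel models with two-way clustering. \emph{Journal of Econometrics} 244.
\bibitem[Chiang et al.(2024)]{chs} Chiang, H. D., B. E. Hansen and Y. Sasaki (2024). Standard errors for two-way clustering with serially correlated time effects. \emph{Review of Economics and Statistics}.
\bibitem[Chiang et al.(2021)]{cmo} Chiang, H. D., Y. Matsushita and T. Otsu (2021). Multiway empirical likelihood. arXiv:2108.04852.
\bibitem[Davezies et al.(2025)]{ddg} Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2025). Analytic inference with two-way clustering. arXiv:2506.20749.
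\bibitem[Ehrhard(1983)]{ehrhard} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53, 281--301.
\bibitem[Guo et al.(2026)]{gtw} Guo, W., P. Toulis and Y. Wang (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.
\bibitem[Horn and Johnson(2013)]{hj} Horn, R. A. and C. R. Johnson (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.
\bibitem[Hounyo and Lin(2026)]{hl} Hounyo, U. and J. Lin (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.
\bibitem[Hounyo et al.(2026)]{hlsw} Hounyo, U., J. Lin, X. Song and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.
\bibitem[Ibragimov and M\"uller(2010)]{im} Ibragimov, R. and U. K. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28, 453--468.
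\bibitem[Kiefer and Vogelsang(2005)]{kv} Kiefer, N. M. and T. J. Vogelsang (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21, 1130--1164.
\bibitem[Menzel(2021)]{menzel} Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
\bibitem[Miao(2026)]{miao} Miao, H. (2026). Subsampling under two-way clustering with serial correlation. arXiv:2604.27215.
\bibitem[M\"uller and Watson(2022)]{mw} M\"uller, U. K. and M. W. Watson (2022). Spatial correlation robust inference. \emph{Econometrica} 90, 2901--2935.
\bibitem[Owen(1991)]{owen} Owen, A. B. (1991). Empirical likelihood for linear models. \emph{Annals of Statistics} 19, 1725--1747.
\bibitem[Owen and Eckles(2012)]{oe} Owen, A. B. and D. Eckles (2012). Bootstrapping data arrays of arbitrary order. \emph{Annals of Applied Statistics} 6, 895--927.
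\bibitem[Shao and Yu(1996)]{sy} Shao, Q.-M. and H. Yu (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Annals of Probability} 24, 2098--2127.
\bibitem[Shao and Politis(2013)]{sp} Shao, X. and D. N. Politis (2013). Fixed $b$ subsampling and the block bootstrap: improved confidence sets based on $p$-value calibration. \emph{Journal of the Royal Statistical Society B} 75, 161--184.
\end{thebibliography}
\end{document}
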